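# Robust Product-line Pricing under Nonconvex Parameter Uncertainty: Exact Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust pricing under generalized extreme value (GEV) models in which all products share one price sensitivity, known only up to a factor $\kappa$. Mai and Jaillet (2019) showed that a constant markup is optimal when the uncertainty set is convex. We determine what is lost without convexity. For every compact uncertainty set, a constant markup earns a fraction $1/S(\kappa)$ of the robust optimum, where $S$ is Specht's ratio. For every rational $\kappa>1$, any better ratio is NP-hard under nested logit with a small enough dissimilarity parameter. This holds even for a union of two intersecting polytopes, and also for finite sets. Under multinomial logit, the threshold for unions of polytopes is an explicit number $\Gamma(\kappa)$, which equals one exactly when $\kappa\le 3+2\sqrt2$. Both thresholds are asymptotic to $\kappa/(e\ln\kappa)$. Our algorithms are polynomial in the input length, the magnitude of the parameters and the inverse accuracy.

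## 1. Introduction

A firm that does not know its demand parameters can set prices to maximize its worst-case revenue over an uncertainty set. Mai and Jaillet (2019) solved this problem for all GEV models under two assumptions: the price sensitivity parameters (PSP) are homogeneous over products, and the uncertainty set is convex. The optimal prices then have a constant markup, which can be computed by bisection.

Convexity is a real restriction. Their own uncertainty sets start from finitely many customer types and consist of convex combinations of the types' parameters. A firm may instead believe that one of the types describes the market, or it may hold two competing estimates, each with a convex confidence region. In this paper we keep the PSP homogeneous, drop convexity, and ask what an efficient algorithm can still guarantee.

**Our contributions:** Suppose that the common PSP varies by at most a factor $\kappa$ over the uncertainty set, and let
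$$S(\kappa)=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\ln\kappa},\qquad S(1)=1 .$$
For example, $S(2)\approx1.06$ and $S(10)\approx1.86$. We show that a constant markup is within a factor $S(\kappa)$ of optimal for every GEV model and every compact set (Theorem 1).

Our main result is that no polynomial-time algorithm has a better guarantee over the GEV family unless P = NP (Theorem 2). The lower bound applies to arbitrary price vectors and to every rational $\kappa>1$. It uses nested logit with a dissimilarity parameter that depends on $\kappa$ and the target ratio. The uncertainty set can be a union of just two polytopes with a common point, and hence star-shaped. For $\kappa\le2$, it can be one polytope plus a single point.

Under the multinomial logit (MNL) model, we obtain the exact threshold $\Gamma(\kappa)$ (Theorem 3). There is an approximation scheme for all unions of polytopes when $\kappa\le3+2\sqrt2$. For each larger rational $\kappa$, two polytopes rule one out unless P = NP. Since $\Gamma(\kappa)/S(\kappa)\to1$, constant markups are asymptotically the best efficient policy even under MNL. Table 1 summarizes these results.

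| Model | One polytope (Mai and Jaillet) | Two or more polytopes, or a finite set |
|---|---|---|
| GEV, $\kappa=1$ | $1$ | **1** |
| MNL, $1<\kappa\le3+2\sqrt2$ | $1$ | **1** |
| MNL, $\kappa>3+2\sqrt2$ | $1$ | $\boldsymbol{\Gamma(\kappa)>1}$ |
| GEV family, $\kappa>1$ | $1$ | $\boldsymbol{S(\kappa)>1}$ |

*Table 1. Infimum of the approximation ratios achievable in polynomial time with homogeneous PSP, assuming P ≠ NP. New results are in bold.*

**Literature review:** Zhang et al. (2018) solved deterministic GEV pricing with homogeneous PSP. The robust extension of Mai and Jaillet (2019) is the closest work to ours. Rusmevichientong and Topaloglu (2012) showed that revenue-ordered assortments stay optimal under MNL parameter uncertainty. Guan and Mišić (2023) study randomized robust pricing over convex and finite sets, with algorithms for linear, semi-log and log-log demand. Babaioff et al. (2020) prove inapproximability for a different robust model, in which the correlation of a buyer's values is unknown.

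Related work maximizes average revenue over known customer types. Van de Geer and den Boer (2022) give an approximation scheme for a fixed number of logit segments with segment-independent PSP. Zhu et al. (2026) prove NP-hardness for two segments with discrete prices. Gallego and Berbeglia (2024) bound the loss of simple pricing rules. None of these papers gives an approximation threshold for robust GEV pricing, and we know of no earlier one.

Our reductions start from Label Cover (Arora et al. 1998, Raz 1998) and from the rainbow-coloring theorem of Guruswami and Lee (2018). Section 4.3 uses the long code of Bellare et al. (1998). Hiding a good point in a polytope is in the spirit of hardness results for norm maximization (Brieden 2002). Matching a rounding loss by a hardness result is a familiar theme (Raghavendra 2008), although we do not need the Unique Games Conjecture. The constant $S(\kappa)$ comes from the reverse arithmetic–geometric mean inequality of Specht (1960).

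**Paper outline:** Section 2 gives the model and the tools. Section 3 treats the GEV family, Section 4 treats MNL, and Section 5 concludes. The appendix contains the remaining proofs, including those for finite sets.

**Notation:** We write $[m]=\{1,\dots,m\}$, $y^+=\max\{y,0\}$, and $\operatorname{avg}$ for a uniform average. We put $I=[1/\kappa,1]$ and let $\hat y$ be the point of $I$ nearest to $y$.

## 2. Background: Robust Pricing under GEV Models

### 2.1. The Model

There are $m$ products with costs $c_i$ and prices $x_i\in\mathbb R$. A parameter $\theta=(a,b)$ consists of intercepts $a\in\mathbb R^m$ and a common PSP $b>0$. Let $Y_i=e^{a_i-bx_i}$. A GEV model with generating function $G$ has expected revenue
$$\Phi(x,\theta)=\frac{F(x,\theta)}{1+G(Y)},\qquad F(x,\theta)=\sum_i(x_i-c_i)\,Y_i\,\partial_iG(Y).$$
The function $G$ is homogeneous of degree one, and $\ln G(e^{u})$ is convex in $u$ (McFadden 1978).

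MNL has $G=\sum_iY_i$. Nested logit with dissimilarity $\gamma\in(0,1]$ has $G=\sum_wG_w$, where $G_w=(\sum_{i\in w}Y_i^{1/\gamma})^\gamma$ and the nests $w$ partition the products. With zero costs, nest $w$ contributes $G_w\sum_{i\in w}q_ix_i$ to $F$, where $q_i=(Y_i/G_w)^{1/\gamma}$ are the shares within the nest.

Let $\mathcal A$ be a compact uncertainty set on which $\beta\le b\le\kappa\beta$. Define
$$V=\sup_x\min_{\theta\in\mathcal A}\Phi(x,\theta),\qquad \overline V=\min_{\theta\in\mathcal A}\max_x\Phi(x,\theta),$$
so that $V\le\overline V$. Zhang et al. (2018) show that $\max_x\Phi(x,\theta)$ is the unique solution $R$ of
$$R=G_0(\theta)\,e^{-bR-1}/b,\qquad G_0(\theta)=G\big((e^{a_i-bc_i})_{i\in[m]}\big).\tag{1}$$

In computational statements, $\mathcal A$ is a union of listed polytopes. Each is a rational affine image of a bounded polyhedron given by rational inequalities, as are the sets of Mai and Jaillet. Single points are allowed.

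An *$\alpha$-approximation* returns rational prices with worst-case revenue at least $V/\alpha$. Running times may depend polynomially on a bound $B$ on $|a_i|$, $|c_i|$, $b$ and $1/b$. All our hard instances have $B=O(\log m)$. A general $G$ is given by an evaluation oracle and satisfies the usual normalization $\max_iY_i\le G(Y)\le\sum_iY_i$.

We make repeated use of $\psi(s)=se^{1-s}$. This function increases up to $\psi(1)=1$, decreases afterwards, and is log-concave for $s>0$. Hence, for $b\in[1,\kappa]$,
$$\psi(by)\le\psi(b\hat y),\qquad e^{-\kappa}\le\psi(b\hat y)\le1,\qquad \psi(by')\le\frac{y'}{y}\psi(by)\quad(y'\ge y>0).\tag{2}$$
Let $\tau=\ln\kappa/(\kappa-1)\in I$, with $\tau=1$ if $\kappa=1$. Then $\psi(\tau)=\psi(\kappa\tau)=1/S(\kappa)$, and therefore
$$\psi(y)\le1/S(\kappa)\ \text{ for }y\le\tau,\qquad \psi(\kappa y)\le1/S(\kappa)\ \text{ for }y\ge\tau.\tag{3}$$

### 2.2. Tools for the Lower Bounds

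The first lemma lets us work with $F$ in place of $\Phi$. Its proof is in Appendix A.1.

**Lemma 1 (A gap in $F$ suffices).** *Fix a rational $\kappa>1$ and $\alpha^*>1$. Suppose that for every $\varepsilon>0$ there is a polynomial-time reduction from an NP-hard promise problem to nested logit instances with fixed $\gamma$, zero costs, $1\le b\le\kappa$ and $|a_i|=O(\log m)$. Suppose also that there is a polynomial-time test on rational price vectors such that:*

- *(C) In a yes-instance, some $x^*\in I^m$ has $F(x^*,\theta)\ge1-\varepsilon$ for all $\theta\in\mathcal A$.*
- *(S) In a no-instance, every $x$ passes the test. In any instance, if $x$ passes, then $F(x,\theta)\le1/\alpha^*+\varepsilon$ for some $\theta\in\mathcal A$.*

*Then, for every $\alpha<\alpha^*$, $\alpha$-approximation is NP-hard on such instances after a common shift of all intercepts. If $\mathcal A$ is a union of two polytopes, they can be required to intersect.*

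In our reductions, each polytope or scenario has one irrational constant that is added to all its intercepts. Rounding this constant multiplies $F$ by a factor arbitrarily close to one, so we ignore it.

A *Label Cover* instance consists of a biregular bipartite graph $(U,W,E)$ and maps $\pi_{uw}:\Sigma'\to\Sigma$ for $(u,w)\in E$. Labels $\sigma_u\in\Sigma'$ and $\ell_w\in\Sigma$ satisfy the edge $(u,w)$ if $\pi_{uw}(\sigma_u)=\ell_w$. For every $\delta>0$, there are fixed alphabets for which it is NP-hard to distinguish the following cases (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity):

- Yes: some labeling satisfies all edges.
- No: no labeling satisfies more than a fraction $\delta^2$ of the edges.

For an array $g\in\mathbb R^{W\times\Sigma}$, define
$$\Lambda(g)=\operatorname*{avg}_{u\in U}\ \max_{\sigma\in\Sigma'}\ \operatorname*{avg}_{w:(u,w)\in E}\ g_w(\pi_{uw}(\sigma)).$$
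An upper bound on $\Lambda(g)$ can be written as linear inequalities with one extra variable for each $u$. By biregularity, adding a constant $d_w$ to each row $g_w$ adds $\operatorname{avg}_wd_w$ to $\Lambda(g)$.

**Lemma 2.** *(i) In a yes-instance, there are labels $\ell^*_w$ such that $\operatorname{avg}_wg_w(\ell_w^*)\le\Lambda(g)$ for all $g$. (ii) In a no-instance, if $C>0$ and $\sum_\ell g_w(\ell)^2\le C^2$ for all $w$, then $\Lambda(g)\le C\delta$.*

*Proof:* For (i), evaluate each maximum at the label given to $u$ by a satisfying labeling. For (ii), give each $u$ a maximizing label $\sigma_u$. Label each $w$ at random, choosing $\ell$ with probability at least $g_w(\ell)^2/C^2$. The expected fraction of satisfied edges is at least
$$\operatorname*{avg}_{(u,w)\in E}\ g_w(\pi_{uw}(\sigma_u))^2/C^2\ \ge\ \Lambda(g)^2/C^2,$$
and it is at most $\delta^2$. ∎

The next lemma shows that an adversary who may make zero-sum changes to the intercepts can reduce many prices to one. That one price is the same for both extreme values of $b$.

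**Lemma 3 (Equalization).** *Let $y_1,\dots,y_n$ be rational, $\bar y=\operatorname{avg}_j\hat y_j$, $b\in\{1,\kappa\}$ and $\eta>0$. In polynomial time we can find $t\in[-\kappa,\kappa]^n$ with $\operatorname{avg}_jt_j=0$ and*
$$e^{t_j}\psi(b\hat y_j)\le e^\eta\psi(b\bar y)\qquad\text{for all }j.$$

*Proof:* By (2), we can choose rational $\lambda_j\in[-\kappa,0]$ with $0\le\lambda_j-\ln\psi(b\hat y_j)\le\eta$. Let $\bar\lambda$ be their average, and put $t_j=\bar\lambda-\lambda_j$. Then $e^{t_j}\psi(b\hat y_j)\le e^{\bar\lambda}$. Concavity of $\ln\psi$ gives $\bar\lambda\le\eta+\ln\psi(b\bar y)$. ∎

## 3. Robust Pricing under General GEV Models

### 3.1. The Guarantee of a Constant Markup

**Theorem 1 (A constant markup loses at most Specht's ratio).** *For any GEV model, any compact $\mathcal A$ with $\beta\le b\le\kappa\beta$, and any $0<R\le\overline V$, the constant markup $z=R+\tau/\beta$ has worst-case revenue at least $R/S(\kappa)$. For unions of polytopes, this gives an $(S(\kappa)+\varepsilon)$-approximation in time polynomial in the input length, $B$ and $1/\varepsilon$.*

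*Proof:* Fix $\theta\in\mathcal A$ and write $S=S(\kappa)$. Since $R\le\max_x\Phi(x,\theta)$, equation (1) gives $R\le G_0e^{-bR-1}/b$. By homogeneity, markup $z$ earns $zD/(1+D)$, where $D=G_0e^{-bz}$. Since $b\tau/\beta\in[\tau,\kappa\tau]$,
$$(z-R)D=\frac{G_0e^{-bR-1}}{b}\,\psi(b\tau/\beta)\ge\frac RS .$$
Thus $(z-R/S)D\ge R/S$, which is equivalent to $zD/(1+D)\ge R/S$.

For the algorithm, (1) shows that $\overline V$ is the zero of
$$R\mapsto\min_{\theta\in\mathcal A}\{\ln G_0(\theta)-bR-1-\ln b\}-\ln R .$$
The minimum is found by one convex program for each polytope (Grötschel et al. 1988). The function decreases at rate at least one in $\ln R$, and $|\ln\overline V|$ is polynomially bounded. Bisection therefore finds $R\in[(1-\varepsilon)\overline V,\overline V]$. Rounding $z$ down by a relative error $\varepsilon$ loses at most a factor $1-\varepsilon$ of the revenue. Rescaling $\varepsilon$ completes the proof. ∎

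**Remark 1.** Constant markups can lose this much already under MNL. Take two products with zero costs and two scenarios:
$$b=1,\ \ a=(1-T,\,-M-T);\qquad b=\kappa,\ \ a=(-M-T,\,1+\ln\kappa-T).$$
The prices $(1,1/\kappa)$ give $F\ge e^{-T}$ in both. By (3), a common price gives $F\le e^{-T}(1/S(\kappa)+e^{-M})$ in one of them. The revenue ratio tends to $S(\kappa)$ as $M,T\to\infty$.

### 3.2. A Matching Lower Bound

Remark 1 suggests looking for prices with unequal markups. The next theorem shows that no efficient method for doing so has a better guarantee.

**Theorem 2 (Specht's ratio is the threshold).** *For every rational $\kappa>1$ and $1\le\alpha<S(\kappa)$, there is $\gamma\in(0,1)$ such that $\alpha$-approximation is NP-hard under nested logit with dissimilarity $\gamma$, zero costs and $1\le b\le\kappa$. This holds in each of the following cases:*

1. *$\mathcal A$ is a union of two polytopes with a common point.*
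2. *$\kappa\le2$, and $\mathcal A$ is a polytope together with one point.*
3. *$\mathcal A$ is finite.*

In the construction, sensitive customers need a cheap product in every nest. Insensitive customers pay a high price unless the adversary can make the cheap product attractive to them. The adversary is unable to do so when the cheap products form a satisfying labeling. We first bound the revenue of a nest.

**Lemma 4.** *Consider a nest of $r$ products with $\gamma\ln r\le\eta$, zero costs and $b\in[1,\kappa]$. Suppose that its intercepts satisfy $d_\ell\le0$, with equality for some cheapest product, and let $y$ be the price of that product. Then*
$$eb\,G_w\sum_\ell q_\ell x_\ell\le e^{(\kappa+1)\eta}\,\psi(b\hat y).$$

*Proof:* The largest utility $u_\ell=d_\ell-bx_\ell$ equals $-by$. Hence $s=\eta-\ln G_w$ lies in $[by,by+\eta]$. We have
$$bx_\ell\le-u_\ell=-\ln G_w-\gamma\ln q_\ell .$$
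The entropy of $q$ is at most $\ln r$, so $b\sum_\ell q_\ell x_\ell\le s$. The left side of the claim is therefore at most $eG_ws=e^\eta\psi(s)$. The projection of $s/b$ onto $I$ lies in $[\hat y,\hat y+\eta]$. By (2), $\psi(s)\le(1+\kappa\eta)\psi(b\hat y)$. ∎

*Proof of Theorem 2:* We apply Lemma 1 with $\alpha^*=S(\kappa)$. Case 3 is proved in Appendix A.3.

*Construction.* Fix small rational $\eta,\delta>0$, and take a Label Cover instance with $n=|W|$. Choose a rational $\gamma\in(0,1)$ such that
$$\gamma\ln(|\Sigma|+1)\le\eta,\qquad e^{-1/(\kappa\gamma)}\le\eta .$$
Each $w\in W$ is a nest, with products $(w,\ell)$ for $\ell\in\Sigma\cup\{0\}$. Let $\mathcal A=\mathcal A_1\cup\mathcal A_\kappa$, where $\mathcal A_b$ has PSP $b$ and intercepts
$$a_{w\ell}=\ln(eb/n)+t_w+d_{w\ell},\qquad t\in[-\kappa,\kappa]^W,\quad\operatorname{avg}_wt_w=0 .$$
In $\mathcal A_\kappa$, all $d_{w\ell}$ are zero. In $\mathcal A_1$, we put $d_{w0}=0$ and
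$$d_{w\ell}=-2(1-\rho_w(\ell))\quad(\ell\in\Sigma),\qquad\rho\in[0,1]^{W\times\Sigma},\quad\Lambda(\rho)\le\delta .$$
Both sets are polytopes. We have $F=\operatorname{avg}_we^{t_w}\varphi_w$, where $\varphi_w=ebG_w\sum_\ell q_{w\ell}x_{w\ell}$ is evaluated with the intercepts $d_{w\ell}$.

*Condition (C).* Price each product $(w,\ell_w^*)$ at $1/\kappa$ and all other products at $1$. Every $\varphi_w$ is then nonnegative, and $\operatorname{avg}_we^{t_w}\ge1$ by Jensen's inequality.

On $\mathcal A_\kappa$, we have $G_w\ge e^{-1}$ and all prices are at least $1/\kappa$. So $\varphi_w\ge1$ and $F\ge1$.

On $\mathcal A_1$, Lemma 2(i) gives $\operatorname{avg}_w\rho_w(\ell_w^*)\le\delta$. Hence $\rho_w(\ell_w^*)\le1/2$ in all but a fraction $2\delta$ of the nests. In such a nest, the cheap product has utility at most $-1-1/\kappa$, while product $0$ has utility $-1$. The cheap product's share is thus at most $e^{-1/(\kappa\gamma)}\le\eta$. Also $G_w\ge e^{-1}$, so $\varphi_w\ge1-\eta$. It follows that
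$$F\ge(1-\eta)(1-2\delta e^\kappa).$$

*Condition (S).* Given $x$, choose a cheapest product $j_w$ in each nest, and let $y_w$ be its price. Put $\rho_w(\ell)=1$ if $\ell=j_w\in\Sigma$, and $\rho_w(\ell)=0$ otherwise. The test is whether $\Lambda(\rho)\le\delta$. In a no-instance it is always passed, by Lemma 2(ii) with $C=1$.

Suppose that $x$ passes. The adversary may then use this $\rho$ in $\mathcal A_1$. Lemma 4 applies to every nest, both for this choice and in $\mathcal A_\kappa$. Choosing $t$ by Lemma 3 gives, for each $b\in\{1,\kappa\}$, a point of $\mathcal A_b$ at which
$$F\le e^{(\kappa+2)\eta}\psi(b\bar y),\qquad\bar y=\operatorname{avg}_w\hat y_w .$$
By (3), one of these two bounds is at most $e^{(\kappa+2)\eta}/S(\kappa)$. Taking $\eta$ and $\delta$ small proves case 1.

For case 2, replace $\mathcal A_\kappa$ by its single point with $t=0$. Condition (C) is unaffected. Since $\psi$ is concave on $[0,2]$ and $\kappa\le2$, we have $\operatorname{avg}_w\psi(\kappa\hat y_w)\le\psi(\kappa\bar y)$. This replaces Lemma 3 for $b=\kappa$, and (S) follows as before. ∎

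## 4. Robust Pricing under the Multinomial Logit Model

Under MNL, the threshold is set by a question about one product: how much can be lost when a random price is replaced by a fixed one? For a random variable $\xi$ with values in $I$, define
$$\Gamma(\kappa)=\sup_\xi\ \min_{y\in I}\ \max_{b\in\{1,\kappa\}}\frac{\mathbb E\,\psi(b\xi)}{\psi(by)}.\tag{4}$$

**Theorem 3 (The MNL threshold).** *Consider MNL with $\beta\le b\le\kappa\beta$, for a fixed rational $\kappa>1$.*

1. *For any union of polytopes, a $(\Gamma(\kappa)+\varepsilon)$-approximation can be found in time polynomial in the input length, $B$ and $1/\varepsilon$.*
2. *$\Gamma(\kappa)=1$ if and only if $\kappa\le3+2\sqrt2$.*
3. *If $1\le\alpha<\Gamma(\kappa)$, then $\alpha$-approximation is NP-hard. This holds for unions of two polytopes with a common point, and also for finite sets.*

We prove the parts in three steps: we evaluate $\Gamma$, give the algorithm, and then give the reduction.

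### 4.1. Rounding a Random Price

**Proposition 1.** *Let $\kappa>1$.*

*(i) For any $\xi$ with values in $I$, the point*
$$y(\xi)=\frac1{\kappa-1}\ln\frac{\mathbb E[\xi e^{-\xi}]}{\mathbb E[\xi e^{-\kappa\xi}]}$$
*lies in $I$ and satisfies $\mathbb E\,\psi(b\xi)\le\Gamma(\kappa)\,\psi(b\,y(\xi))$ for all $b\in[1,\kappa]$.*

*(ii) Define $h$ on an interval by $h(e^{-(\kappa-1)y})=e^y/y$ for $y\in I$. Let $\check h$ be its lower convex envelope. Then $\Gamma(\kappa)=\max_vh(v)/\check h(v)$, and this equals one if and only if $\kappa\le3+2\sqrt2$.*

*(iii) $\Gamma(\kappa)\le S(\kappa)$, and both are asymptotic to $\kappa/(e\ln\kappa)$ as $\kappa\to\infty$.*

The proof is in Appendix A.2. Part (ii) gives Theorem 3(2). Part (i) is what makes rounding possible, because a single price serves every value of $b$ at once.

### 4.2. Solving the Robust Problem

*Proof of Theorem 3(1):* Fix a target $R>0$, and write $x_i=c_i+R+y_i/\beta$. Then
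$$\sum_i(x_i-c_i-R)Y_i=\sum_i\omega_i(\theta)\,\psi(by_i/\beta),\qquad\omega_i(\theta)=\frac{e^{a_i-b(c_i+R)-1}}b.\tag{5}$$
The inequality $\Phi\ge R$ holds exactly when (5) is at least $R$. Moreover, if (5) is at least some $R'\in(0,R]$, then $\Phi\ge R'$.

Let $I_\varepsilon=I\cap\{(1+j\varepsilon)/\kappa:j=0,1,\dots\}$. For a vector $\nu$ of $m$ distributions on $I_\varepsilon$, define
$$H_R(\nu)=\min_{\theta\in\mathcal A}\sum_i\omega_i(\theta)\,\mathbb E_{\xi\sim\nu_i}\psi(b\xi/\beta).$$
This is a minimum of linear functions of $\nu$, so it is concave. Each summand equals
$$\mathbb E\big[(\xi/\beta)\exp\big(a_i-b(c_i+R+\xi/\beta)\big)\big],$$
which is convex in $\theta$. Thus one convex program for each polytope gives an approximate value and supergradient of $H_R$. The ellipsoid method then maximizes $H_R$ to additive error $\varepsilon R$ (Grötschel et al. 1988). Polynomially many bits suffice for all $R$ used below.

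If $R<V$, some $y$ makes (5) at least $R$ throughout $\mathcal A$. By (2), projecting each $y_i$ onto $I$ loses nothing, and rounding it down to $I_\varepsilon$ loses at most a factor $1+\varepsilon$. Hence $\max_\nu H_R(\nu)\ge(1-\varepsilon)R$.

Conversely, suppose that $H_R(\nu)\ge(1-4\varepsilon)R$. Round each $\nu_i$ by Proposition 1(i). Then (5) is at least $(1-4\varepsilon)R/\Gamma(\kappa)$ throughout $\mathcal A$, and so is the revenue.

By Theorem 1, $V\in[\overline V/S(\kappa),\overline V]$. Try all $R$ in a geometric grid of ratio $1+\varepsilon$ that covers $[\overline V/(2S(\kappa)),\overline V]$. Accept $R$ if the computed $\nu$ has value at least $(1-3\varepsilon)R$, estimated to within $\varepsilon R$. Every grid point below $V$ is accepted. The largest accepted $R$ therefore yields revenue at least $(1-O(\varepsilon))V/\Gamma(\kappa)$. By (2), rounding the $y_i$ down to rational numbers preserves this bound. Rescaling $\varepsilon$ completes the proof. ∎

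### 4.3. A Matching Lower Bound

*Proof of Theorem 3(3):* We apply Lemma 1 with $\alpha^*=\Gamma(\kappa)$. Finite sets are treated in Appendix A.3.

Fix a small rational $\eta>0$. Take a nearly optimal $\xi$ in (4), and approximate it by the uniform distribution on a list $p_1,\dots,p_k\in I$, with $k\ge2$ and repetitions allowed. Writing $f_b=\operatorname{avg}_j\psi(bp_j)$, we obtain
$$\min_{b\in\{1,\kappa\}}\frac{\psi(by)}{f_b}\le\frac{1+\eta}{\Gamma(\kappa)}\qquad\text{for all }y\in I.\tag{6}$$

*Construction.* Take a Label Cover instance with $\kappa\sqrt k\,\delta\le\eta$. The products are the pairs $(w,s)$ with $w\in W$ and $s\in[k]^\Sigma$, so $m=|W|k^{|\Sigma|}$. For $t\in\mathbb R^m$ and $j\in[k]$, let $g^j_w(\ell)$ be the average of $t_{ws}$ over the strings $s$ with $s_\ell=j$. Define the polytope
$$\mathcal T=\{t\in[-\kappa,\kappa]^m:\ \Lambda(-g^j)\le\eta\ \text{ for all }j\in[k]\}.$$
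For $b\in\{1,\kappa\}$, let $\mathcal A_b$ have PSP $b$ and intercepts $a_i=\ln(eb/(mf_b))+t_i$, with $t\in\mathcal T$. Put $\mathcal A=\mathcal A_1\cup\mathcal A_\kappa$. On $\mathcal A_b$,
$$F=\frac1{f_b}\operatorname*{avg}_i\,e^{t_i}\psi(bx_i).$$

*Condition (C).* Give product $(w,s)$ the price $p_j$, where $j=s_{\ell^*_w}$. This splits the products into $k$ classes of equal size. For $t\in\mathcal T$, the mean of $t$ over class $j$ is $\operatorname{avg}_wg^j_w(\ell_w^*)$. By Lemma 2(i), this mean is at least $-\eta$. Jensen's inequality within each class gives $F\ge e^{-\eta}$.

*Condition (S).* Given $x$, apply Lemma 3 to its $m$ coordinates, once for each $b\in\{1,\kappa\}$. The test is whether both resulting vectors lie in $\mathcal T$. If they do, then (2), Lemma 3 and (6) give a point of $\mathcal A$ at which
$$F\le e^\eta(1+\eta)/\Gamma(\kappa).$$

It remains to show that, in a no-instance, $\mathcal T$ contains every $t\in[-\kappa,\kappa]^m$ of mean zero. Fix $j$, and let $\bar t_w=\operatorname{avg}_st_{ws}$. Under the uniform measure on $[k]^\Sigma$, the functions
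$$\chi_\ell(s)=k\,\mathbf 1[s_\ell=j]-1\qquad(\ell\in\Sigma)$$
are orthogonal and have squared norm $k-1$. The inner product of $s\mapsto t_{ws}$ with $\chi_\ell$ is $g^j_w(\ell)-\bar t_w$. By Bessel's inequality,
$$\sum_\ell\big(g_w^j(\ell)-\bar t_w\big)^2\le k\kappa^2 .$$
Since $\operatorname{avg}_w\bar t_w=0$, adding $\bar t_w$ to each row of $-g^j$ leaves $\Lambda$ unchanged. Lemma 2(ii) then gives $\Lambda(-g^j)\le\kappa\sqrt k\,\delta\le\eta$, so $t\in\mathcal T$. ∎

## 5. Conclusion

With homogeneous but uncertain PSP, the tractability of robust GEV pricing does not extend from one convex set to two. Unless P = NP, the best guarantee for unions of polytopes is $S(\kappa)$ over the GEV family and $\Gamma(\kappa)$ under MNL. The first is attained by a constant markup. The second equals one exactly when $\kappa\le3+2\sqrt2$.

These are worst-case results, and the hard instances have small purchase probabilities. We have not determined the threshold for nested logit with a fixed $\gamma\in(0,1)$. Since singleton nests give MNL, it lies between $\Gamma(\kappa)$ and $S(\kappa)$, and is therefore also asymptotic to $\kappa/(e\ln\kappa)$.

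## Appendix A. Proofs

### A.1. Proof of Lemma 1

Subtract an integer $T=O(\log m)$ from all intercepts, chosen so that $G\le\varepsilon$ at all nonnegative prices. This multiplies both $F$ and $G$ by $e^{-T}$. In a yes-instance,
$$V\ge e^{-T}(1-\varepsilon)/(1+\varepsilon).$$
A vector that passes the test has worst-case revenue at most $e^{-T}(1/\alpha^*+\varepsilon)$. For $\alpha<\alpha^*$ and small $\varepsilon$, the output of an $\alpha$-approximation therefore fails the test in every yes-instance. It passes in every no-instance, so the promise problem is decided.

To make two polytopes intersect, we enlarge them before the shift. Let $L=\kappa+\max_{\mathcal A}\|a\|_\infty$. Let $\theta_0$ have $b=1$ and all intercepts equal to $T_0=\lceil2L/\gamma\rceil$. Replace each polytope by its convex hull with $\theta_0$, which has a description of the same form by homogenization. Enlarging $\mathcal A$ preserves (S).

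For (C), move from $\theta\in\mathcal A$ to $(1-s)\theta+s\theta_0$, with $s\in[0,1]$. Each utility $u_i=a_i-bx_i^*$ changes by $sT_0$ plus a term of absolute value at most $sL$. At $x^*$, the function $F$ is a sum of the positive terms
$$x_i^*\,e^{u_i/\gamma}\Big(\sum_{j\text{ in the nest of }i}e^{u_j/\gamma}\Big)^{\gamma-1}.$$
Each is multiplied by at least $\exp(sT_0-2sL/\gamma)\ge1$, so (C) is preserved. The intercepts remain $O(\log m)$. ∎

### A.2. Proof of Proposition 1

(i) Let
$$r_b(y)=\frac{\mathbb E\,\psi(b\xi)}{\psi(by)}=\mathbb E\big[(\xi/y)e^{b(y-\xi)}\big].$$
On $I$, $r_1$ is decreasing and $r_\kappa$ is increasing, and they are equal at $y(\xi)$. This point lies in $I$ because $e^{(\kappa-1)y(\xi)}$ is a weighted mean of $e^{(\kappa-1)\xi}$. Hence $y(\xi)$ attains the minimum in (4), and $r_1=r_\kappa\le\Gamma(\kappa)$ there. Since $r_b(y)$ is convex in $b$, the bound holds for all $b\in[1,\kappa]$.

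(ii) Reweight the law of $\xi$ in proportion to $\xi e^{-\xi}$, and write $\widetilde{\mathbb E}$ for the new expectation. This is a bijection on the distributions on $I$. With $v=e^{-(\kappa-1)\xi}$,
$$\widetilde{\mathbb E}v=e^{-(\kappa-1)y(\xi)},\qquad\widetilde{\mathbb E}h(v)=1/\mathbb E[\xi e^{-\xi}].$$
Thus $r_1(y(\xi))=h(\widetilde{\mathbb E}v)/\widetilde{\mathbb E}h(v)$. Maximizing over distributions gives $\Gamma(\kappa)=\max h/\check h$, which equals one exactly when $h$ is convex.

At $v=e^{-(\kappa-1)y}$, differentiation gives
$$h''(v)=\frac{e^y}{(\kappa-1)^2v^2y^3}\,\big(\kappa y^2-(\kappa+1)y+2\big).$$
The quadratic is smallest at the midpoint of $I$, where it equals $2-(\kappa+1)^2/(4\kappa)$. For $\kappa>1$, this is nonnegative exactly when $\kappa\le3+2\sqrt2$.

(iii) Taking $y=\tau$ in (4) gives $\Gamma\le S$. The asymptotics of $S$ follow from its formula.

For the lower bound, let $\kappa>e$ and $\lambda=1/\ln\kappa$. Let $\xi=1/\kappa$ with probability $\lambda$, and $\xi=1$ otherwise. Then $\mathbb E\psi(\xi)\ge1-\lambda$ and $\mathbb E\psi(\kappa\xi)\ge\lambda$. Put $y_0=\ln(\kappa/\lambda)/\kappa\ge1/\kappa$. If $y\le y_0$, then $\psi(y)\le ey_0$. If $y\ge y_0$, then $\psi(\kappa y)\le\psi(\kappa y_0)=e\lambda y_0$. Therefore
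$$\Gamma(\kappa)\ge\frac{1-\lambda}{ey_0}=(1-o(1))\frac{\kappa}{e\ln\kappa}.\qquad∎$$

### A.3. Proofs of Theorems 2 and 3 for Finite Uncertainty Sets

We use the following theorem of Guruswami and Lee (2018). For all integers $Q,k,C\ge2$, it is NP-hard to distinguish these cases for a $Qk$-uniform hypergraph:

- Yes: there is a $k$-coloring in which every color appears at least $Q-1$ times in every hyperedge.
- No: every $C$-coloring has a monochromatic hyperedge.

Fix a small rational $\eta>0$. Split $I$ into a constant number of *cells*, which are intervals of length at most $\eta$ with rational endpoints. If $\hat x$ lies in a cell with left endpoint $y$, then (2) gives
$$\psi(bx)\le(1+\kappa\eta)\psi(by)\qquad(b\in\{1,\kappa\}).\tag{7}$$
In each scenario below, some products are *active* and share a stated intercept. All other products have an intercept that is lower by $M=\lceil1+\ln(m/\eta)\rceil$. We again verify the conditions of Lemma 1.

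**MNL.** Take $p_1,\dots,p_k$ and $f_b$ as in (6), and let $Q\ge1/\eta$. The products are the vertices. For each hyperedge $D$ and each $b\in\{1,\kappa\}$, there is a scenario with PSP $b$. Its active products are those of $D$, with intercept $\ln(eb/(Qkf_b))$.

In a yes-instance, price the vertices of color $j$ at $p_j$. Every scenario then has $F\ge(Q-1)/Q\ge1-\eta$, which gives (C).

Given $x$, color each vertex $i$ by the cell of $\hat x_i$. The test is whether some hyperedge $D$ is monochromatic. In a no-instance with $C$ at least the number of cells, it is always passed. Let $y$ be the left endpoint of the cell of such a $D$. By (7), the two scenarios of $D$ satisfy
$$F\le\big((1+\kappa\eta)\psi(by)+\eta\big)/f_b .$$
Together with (6) and $f_b\ge e^{-\kappa}$, this gives (S).

**Nested logit.** Let $Q=2$ and $k\ge1/\eta$, and choose a rational $\gamma\in(0,1)$ with $(2k)^\gamma\le1+\eta$. There are $k$ nests, and nest $j$ contains a product $(j,i)$ for each vertex $i$. There are two kinds of scenario:

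- For each nest $j$ and hyperedge $D$, take $b=\kappa$. The active products are $(j,i)$ for $i\in D$, with intercept $\ln(e\kappa)$.
- For each vertex $i$, take $b=1$. The active products are $(j,i)$ for $j\in[k]$, with intercept $\ln(e/k)$.

In a yes-instance, price $(j,i)$ at $1/\kappa$ if $i$ has color $j$, and at $1$ otherwise. In scenario $(j,D)$, some active product costs $1/\kappa$. So $G_j\ge\kappa$ and $F\ge1$. In scenario $i$, the active product costs $1$ in $k-1$ of the nests. In each of these, $G_j\ge1/k$, and the inactive products have total share at most $me^{1-M}\le\eta$. Hence $F\ge(1-1/k)(1-\eta)$, which gives (C).

Given $x$, color vertex $i$ by the $k$-tuple of cells of $\hat x_{1i},\dots,\hat x_{ki}$. This uses a constant number of colors, and we take $C$ to be at least that number. The test is again whether some hyperedge $D$ is monochromatic, and it is always passed in a no-instance.

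Within a nest, $\partial_iG=q_i^{1-\gamma}$. By Hölder's inequality, the nest contributes at most $\|(x_i^+Y_i)_i\|_{1/\gamma}$ to $F$. By the triangle inequality, the inactive products add at most $me^{-M}\le\eta$ to the sum of these bounds.

Let $y_1,\dots,y_k$ be the left endpoints of the cells of a monochromatic $D$. If some $y_j\ge\tau$, then (3) and (7) show that scenario $(j,D)$ has
$$F\le(2k)^\gamma(1+\kappa\eta)/S(\kappa)+\eta .$$
Otherwise, the scenario of any $i\in D$ has
$$F\le(1+\kappa\eta)\operatorname*{avg}_j\psi(y_j)+\eta\le(1+\kappa\eta)/S(\kappa)+\eta .$$
This gives (S). ∎
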